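# A Saddle Point Algorithm That Learns Its Multiplier Sets Has Minimax Regret under Adversarial Link Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online saddle point algorithm of Koppel, Jakubiec and Ribeiro imposes the same large bound on the multiplier of every link. We ask whether each link can learn the size of its own multiplier set. We give a rule that enlarges the set instead of projecting the multiplier, and that reduces the step sizes at the two ends of the link. The method is deterministic and uses no identifiers, leader, spanning tree or gossip matrix. An adversary may break any number of links, provided that some unknown spanning subgraph of diameter $D$ survives. For $N$ agents and $T$ rounds, a single-loop version gives every agent regret $O(N\sqrt{DT}\log^{1/4}N+ND\log N)$. A restarted version gives $O(N\sqrt{D(T+\tau)})$ with $\tau=O(D\log^4N)$, even if the surviving subgraph is replaced every $\tau$ rounds. For $T\ge\tau$ this matches, up to an absolute constant, the lower bound for a known and reliable graph with unlimited messages.**

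## I. Introduction

A network of $N$ agents receives convex losses one round at a time, and each agent wants its own decisions to do well on the losses of all. The saddle point algorithm of [1] coordinates the agents through a Lagrange multiplier on each link. The radius allowed for every multiplier exceeds $DNK$, where $D$ is the network diameter and $K$ is the Lipschitz constant of the losses. A multiplier is a flow of gradients, however, and sending all gradients to one node along shortest paths takes a total flow of at most $DNK$. The allowance given to each link is therefore enough for the whole network. The difficulty is that an agent cannot tell from its neighborhood which links need it. This paper asks whether the links can learn their shares, and what is gained if they do.

The best known regret bound for gossip algorithms is $O(N\rho^{-1/4}\sqrt{T\log N})$, due to Wan et al. [2]. Here $\rho$ is the spectral gap of a fixed gossip matrix. Recent results with compressed messages are also stated in terms of $\rho$ [3]. Accelerated gossip tolerates link failures when a connected skeleton survives, but its rate then depends on the spectrum of that skeleton [4].

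On a reliable graph, aggregation along a spanning tree replaces the spectral gap by the diameter; see the discussion in [5]. One failure breaks the tree. Randomized sketches can be flooded through a failing network [6], but their estimates are accurate only with some probability. The closest deterministic work is that of Jahja and Yu [7], in the interval connectivity model of [8]. They compute sums in $O(D^3\,\mathrm{polylog}\,N)$ rounds, where $D$ is the diameter of a temporarily stable backbone. Their model differs from ours: agents have identifiers, send $O(\log N)$ bits, and know neither $D$ nor $N$.

We show that learned multiplier sets remove the spectral gap from the regret and make link failures cost only a constant factor. Section II gives the model and Section III the algorithm. Section IV treats a fixed unknown backbone (Theorem 1). Section V removes the remaining logarithm from the leading term and lets the backbone change (Theorem 2, the main result).

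Since $D=O(\rho^{-1/2}\log N)$ by the Chebyshev polynomial argument of [9], the bound of Theorem 2 is, for $T\ge\tau$, at most a constant multiple of the bound in [2] on every graph. It can be polynomially smaller. For two equal cliques joined by one link, every gossip matrix has $\rho\le4/N$. The bound in [2] is then of order at least $N^{5/4}\sqrt{T\log N}$, whereas ours is $O(N\sqrt T)$.

## II. Regret Minimization over Unreliable Links

Let $\mathcal G=(V,\mathcal E)$ be a simple undirected graph with $N\ge2$ nodes, and let $n_j$ be the neighborhood of $j$. In round $t$, agent $j$ plays $x_{j,t}\in X\subset\mathbb R^p$, observes a subgradient $g_{j,t}\in\partial f_{j,t}(x_{j,t})$, and broadcasts one message. An adversary who sees everything then chooses which links work. A working link delivers the messages in both directions, and a failed link delivers neither. Agents can tell their own links apart but have no identifiers.

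As in [1], the local regret of agent $j$ is

$$
\mathbf{Reg}_T^j=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_{j,t})-\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x^*),
$$

where $x^*\in X$ minimizes the second sum. The global networked regret is the average of the local regrets, so our upper bounds apply to it as well. For convex $K$-Lipschitz losses,

$$
\mathbf{Reg}_T^j\le\sum_{t,i}\langle g_{i,t},x_{i,t}-x^*\rangle+K\sum_{t,i}\|x_{j,t}-x_{i,t}\|. \tag{1}
$$

The *backbone* of an interval of rounds is the graph on $V$ formed by the links that work throughout the interval. Our guarantees depend on its diameter. The diameters of the individual rounds would not suffice, because a star whose center changes in every round can delay information for order $N$ rounds; see [4].

## III. Saddle Point Algorithm with Learned Multiplier Sets

Each link $e=\{j,k\}$ carries a weight $w_{e,t}>0$ and a multiplier $\lambda_{jk,t}=-\lambda_{kj,t}$. A *run* of $n$ rounds is specified by the initial weights, a closed convex set $Y$ of diameter at most $r$, a point $z\in Y$, and constants $\mu>0$ and $\alpha\in[0,1/2]$. It starts from $v_{j,1}=z$ and $\lambda_{jk,1}=\phi_{jk,1}=0$.

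Given a local vector $h_{j,t}$, specified below, agent $j$ computes

$$
m_{j,t}=\mu+2\sum_{e\ni j}w_{e,t},\qquad F_{j,t}=h_{j,t}+\sum_{k\in n_j}\phi_{jk,t},\qquad v_{j,t+1}=\mathcal P_Y\Big[v_{j,t}-\frac{F_{j,t}}{m_{j,t}}\Big] \tag{2}
$$

and broadcasts $v_{j,t+1}$. Here $\mathcal P_Y$ is the Euclidean projection.

To describe the dual update, drop the link subscript and write $d_t=v_{j,t}-v_{k,t}$. If the link has worked in all of the rounds $1,\dots,t$ of the run, set

$$
\theta_{t+1}=\frac{\lambda_t}{w_t}+d_{t+1},\qquad \lambda_{t+1}=(1-\alpha)w_t\theta_{t+1}, \tag{3}
$$

$$
w_{t+1}=\max\Big\{w_t\Big(1+\frac{\alpha\|\theta_{t+1}\|^2}{6r^2}\Big),\ \frac{\|\lambda_{t+1}\|}{3r}\Big\},\qquad \phi_{t+1}=\lambda_{t+1}+w_{t+1}d_{t+1}. \tag{4}
$$

Otherwise set $\lambda_{t+1}=\phi_{t+1}=0$ and $w_{t+1}=w_t$. The two endpoints perform these updates separately. They obtain the same weight and opposite values of $\lambda$ and $\phi$.

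Update (3) is a damped dual ascent step of size $w_t$. The multiplier set of the link is the ball of radius $3rw_t$. By (4), this ball grows when the multiplier would leave it, and it also grows gradually while the multiplier is in use. By (2), a larger ball means smaller primal steps at both endpoints.

In a *learning run* we take $\alpha>0$ and $Y\subseteq X$. Agent $j$ plays a moving average of its primal iterates, with $x_{j,1}=z$ and

$$
x_{j,t+1}=(1-\alpha)x_{j,t}+\alpha v_{j,t},\qquad h_{j,t}=g_{j,t}+\alpha\mu(v_{j,t}-x_{j,t}). \tag{5}
$$

**Remark 1** Several ingredients have precedents. The term $wd$ in $\phi$ plays the role of the extrapolation of Chambolle and Pock [10], and damped multipliers appear in [11]. A primal metric that depends on dual weights is the idea behind Sherman's area convexity [12]. Multiplicative reweighting of congested edges is used for maximum flow in [13] and under edge deletions in [14]. Olesker-Taylor and Zanetti [15] showed that centrally designed weights can make the relaxation time of a random walk depend on the diameter alone. Rule (4) is designed so that the dual update pays for every increase of a weight, on the same link and in the same round.

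## IV. Regret Bounds

We use two assumptions. The agents know $X$, $K$, $D$, $N$ and $T$, as the parameter choices in [1] also require. Throughout, $\ell=2\ln N>4/3$.

**Assumption 1** *The set $X$ is compact and convex with diameter $R>0$. The losses are convex and $K$-Lipschitz on $X$, and $\|g_{j,t}\|\le K$.*

**Assumption 2** *When the rounds are split into consecutive windows of length $\tau$, the backbone of each window is connected and has diameter at most $D$. Here $D$ is an integer with $1\le D<N$.*

We do not use the regret theorems of [1]. Their proofs insert a multiplier that varies with $t$, equation (50) there, into a lemma proved for a fixed multiplier. Our argument tracks the weights instead, which have no direction.

For a run of $n$ rounds, define

$$
W=\sum_ew_{e,1},\qquad \Delta=\sum_e(w_{e,n+1}-w_{e,1}),\qquad \psi_e=\ln\frac{w_{e,n+1}}{w_{e,1}},\qquad F_j=\sum_{t=1}^nF_{j,t}.
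$$

The first lemma shows that the total weight increase $\Delta$ enters the analysis with a favorable sign.

**Lemma 1** *For any run, any link failures, and any $u,u_1,\dots,u_N\in Y$,*

$$
\sum_{t,j}\Big[\langle h_{j,t},v_{j,t+1}-u\rangle+\frac\mu2\|v_{j,t+1}-v_{j,t}\|^2\Big]+\sum_j\langle F_j,u-u_j\rangle+r^2\Delta\le\sum_j\frac{m_{j,1}}2\|z-u_j\|^2. \tag{6}
$$

**Proof:** We treat the nodes first and the links second. Put $a_{j,t}=\|v_{j,t+1}-v_{j,t}\|^2$. The projection in (2) gives

$$
\langle F_{j,t},v_{j,t+1}-u_j\rangle\le\frac{m_{j,t}}2\big(\|v_{j,t}-u_j\|^2-\|v_{j,t+1}-u_j\|^2-a_{j,t}\big).
$$

Each $m_{j,t}$ is nondecreasing in $t$, and their sum over $j$ increases by at most $4\Delta$. Distances in $Y$ are at most $r$, so summation by parts yields

$$
\sum_{t,j}\langle F_{j,t},v_{j,t+1}-u_j\rangle\le\sum_j\frac{m_{j,1}}2\|z-u_j\|^2+2r^2\Delta-\sum_{t,j}\frac{m_{j,t}}2a_{j,t}. \tag{7}
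$$

Now fix a link $\{j,k\}$ that has not failed before round $t$, and put $S_t=\|\lambda_t\|^2/(2w_t)$. Define $\theta_{t+1}$ by (3) whether or not the link works in round $t$. We claim that

$$
S_{t+1}+3r^2(w_{t+1}-w_t)\le\frac{w_t}2\|\theta_{t+1}\|^2. \tag{8}
$$

If the link fails, the left side is zero. If it works and the first term attains the maximum in (4), then $S_{t+1}\le(1-\alpha)w_t\|\theta_{t+1}\|^2/2$ and $3r^2(w_{t+1}-w_t)=\alpha w_t\|\theta_{t+1}\|^2/2$. In the remaining case $\|\lambda_{t+1}\|=3rw_{t+1}$, and

$$
\frac{w_t}2\|\theta_{t+1}\|^2-S_{t+1}\ge\frac{\|\lambda_{t+1}\|^2}2\Big(\frac1{w_t}-\frac1{w_{t+1}}\Big)\ge\frac92r^2(w_{t+1}-w_t).
$$

This proves (8). Since $\phi_t=\lambda_t+w_td_t$, expanding the squares gives

$$
\langle\phi_t,d_{t+1}\rangle=\frac{w_t}2\|\theta_{t+1}\|^2-S_t+\frac{w_t}2\|d_t\|^2-\frac{w_t}2\|d_{t+1}-d_t\|^2.
$$

Together with (8), this implies

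$$
\langle\phi_t,d_{t+1}\rangle\ge S_{t+1}-S_t+3r^2(w_{t+1}-w_t)-w_t(a_{j,t}+a_{k,t}).
$$

The last inequality also holds for a link that failed earlier, because all its terms except the final one vanish. Summing over links and rounds, with $S_1=0$, we obtain

$$
\sum_{t,e}\langle\phi_{e,t},d_{e,t+1}\rangle\ge3r^2\Delta-\sum_{t,j}\frac{m_{j,t}-\mu}2a_{j,t}. \tag{9}
$$

By antisymmetry of $\phi$, the left side of (7) equals

$$
\sum_{t,j}\langle h_{j,t},v_{j,t+1}-u\rangle+\sum_{t,e}\langle\phi_{e,t},d_{e,t+1}\rangle+\sum_j\langle F_j,u-u_j\rangle.
$$

Substituting (9) proves (6). ■

The next lemma bounds the disagreement across a link by the logarithmic growth of its weight.

**Lemma 2** *Suppose that $e=\{j,k\}$ works throughout a run. If $\alpha=0$, then*

$$
\Big\|\sum_{t=1}^n(v_{j,t+1}-v_{k,t+1})\Big\|\le4r(1+\psi_e). \tag{10}
$$

*In a learning run,*

$$
\sum_{t=1}^n\|x_{j,t}-x_{k,t}\|\le4r\big(\sqrt{\alpha n\psi_e}+\psi_e\big). \tag{11}
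$$

**Proof:** Rule (4) ensures $\|\lambda_t\|\le3rw_t$, and hence $\|\theta_{t+1}\|\le4r$. Set $\theta_1=0$ and $\beta_1=0$, and let $\beta_t=1-w_{t-1}/w_t$ for $t\ge2$. Then $\sum_t\beta_t\le\psi_e$ and

$$
\theta_{t+1}=(1-\alpha)(1-\beta_t)\theta_t+d_{t+1}.
$$

Define $\delta_1=0$ and $\delta_{t+1}=(1-\alpha)\delta_t+d_{t+1}$. Subtracting the two recursions gives

$$
\|\delta_{t+1}-\theta_{t+1}\|\le4r\sum_{s\le t}(1-\alpha)^{t-s}\beta_s. \tag{12}
$$

For $\alpha=0$ the sum in (10) is $\delta_{n+1}$, so (10) follows.

In a learning run, (5) gives $x_{j,t+1}-x_{k,t+1}=\alpha\delta_t$. By (12), the left side of (11) is at most $\alpha\sum_{t\le n}\|\theta_t\|+4r\psi_e$. The number $y=\alpha\|\theta_t\|^2/(6r^2)$ is at most $4/3$, so $\ln(1+y)\ge3y/7$. The first term in (4) therefore gives

$$
\alpha\sum_{t\le n}\|\theta_t\|^2\le14r^2\psi_e.
$$

The Cauchy–Schwarz inequality now yields (11). ■

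It remains to control the first sum in (1).

**Lemma 3** *Under Assumption 1, every learning run satisfies, for all $u\in Y$,*

$$
\sum_{t,i}\langle g_{i,t},x_{i,t}-u\rangle\le(N\mu+2W)\|z-u\|^2+\frac{NK^2n}{2\alpha\mu}-r^2\Delta. \tag{13}
$$

**Proof:** Drop the agent subscript and put $y=v_t-x_t$. Then $h_t=g_t+\alpha\mu y$ and $x_{t+1}=x_t+\alpha y$. Minimizing over $v_{t+1}$ shows that the bracket in (6) is at least $\langle h_t,v_t-u\rangle-\|h_t\|^2/(2\mu)$. This quantity equals

$$
\langle g_t,x_t-u\rangle+\frac\mu2\big(\|x_{t+1}-u\|^2-\|x_t-u\|^2\big)+(1-\alpha)\big(\langle g_t,y\rangle+\alpha\mu\|y\|^2\big)-\frac{\|g_t\|^2}{2\mu}.
$$

The last two terms sum to at least $-(1+\alpha)K^2/(4\alpha\mu)\ge-K^2/(2\alpha\mu)$. Apply Lemma 1 with every $u_j=u$, telescope, and use $\sum_jm_{j,1}=N\mu+4W$. ■

Lemmas 2 and 3 work against each other. Large disagreement forces exponential growth of some weight, and that growth is subtracted from the regret. Balancing the two gives the first theorem.

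**Theorem 1** *Let Assumptions 1 and 2 hold with $\tau=T$. Perform one learning run with $Y=X$, $r=R$, and*

$$
\alpha=\frac1{2D\sqrt\ell},\qquad \mu=\frac KR\Big(\sqrt{T/\alpha}+4D\Big),\qquad w_{e,1}=\frac\mu N.
$$

*Then every agent satisfies*

$$
\mathbf{Reg}_T^j\le NKR\big(7\ell^{1/4}\sqrt{DT}+10D\ell\big).
$$

**Proof:** Put $U=\sqrt{T/\alpha}$ and $s=\Delta/(N\mu)$. Since $W\le N\mu/2$, Lemma 3 bounds the first sum in (1) by

$$
NKR\big[(2-s)(U+4D)+U/2\big].
$$

Every link has $\psi_e\le\ln(1+N^2s)\le\ell+s$. Join each agent to $j$ by a backbone path of at most $D$ links. By (11), the second term in (1) is at most

$$
4NKDR\big(\sqrt{\alpha T(\ell+s)}+\ell+s\big)\le NKR\big[2U+4D\ell+s(U+4D)\big].
$$

Here we used $4D\sqrt{\alpha T\ell}=2U$ and $\sqrt{1+s/\ell}\le1+s/2$. The terms in $s$ cancel, leaving $NKR(9U/2+8D+4D\ell)$. Finally, $U=\ell^{1/4}\sqrt{2DT}$ and $8\le6\ell$. ■

The algorithm of Theorem 1 uses one subgradient, one projection and one broadcast vector per agent and round. Its bound does not depend on the degrees, the spectrum, or the number of failures.

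## V. Optimal Regret with a Changing Backbone

In a single run the weights never decrease, so weight placed on a link that later fails is never recovered. We now restart the run periodically, rescaling the weights to a fixed total budget while keeping their proportions. This requires network averages, which the same iteration can compute.

### A. Averaging

Bars denote averages over agents.

**Lemma 4** *Suppose that the agents hold vectors $b_j$ and know a number $a>0$ with $\frac1N\sum_j\|b_j\|\le a$. Let $J\ge1$ be an integer. There is a procedure of at most $210JD\ell$ rounds, broadcasting one vector per agent and round, with the following property. If the backbone of those rounds has diameter at most $D$, the agents obtain a common vector $c$ and individual remainders $b_j'$ such that*

$$
c+\bar b'=\bar b,\qquad \frac1N\sum_j\|b_j'\|\le2^{-J}a.
$$

**Proof:** It suffices to treat $J=1$. The general case follows by repeating the procedure on the remainders, halving $a$ each time, and adding the common vectors.

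Let $Y$ be the ball of radius $2a$ about $z=0$. Perform a run of $n=\lceil208D\ell\rceil$ rounds with

$$
r=4a,\qquad \alpha=0,\qquad \mu=1,\qquad w_{e,1}=1/N,\qquad h_{j,t}=v_{j,t}-b_j.
$$

Put $q_j=\sum_{t=1}^nv_{j,t+1}$. For $D$ further rounds, each agent broadcasts the lexicographically largest $q_i$ that it has seen. All agents then hold the same vector $q_o$. They set

$$
c=\frac{q_o}n,\qquad b_j'=b_j-c-\frac1n\sum_{t=1}^n\sum_{k\in n_j}\phi_{jk,t}.
$$

This takes $n+D\le210D\ell$ rounds. Antisymmetry of $\phi$ gives $c+\bar b'=\bar b$.

Let $\Omega=\max_{i,j}\|q_i-q_j\|$ and $s=\Delta/N$. Since $2D\le N^2$,

$$
\psi_e\le\ln(1+N^2s)\le\ln(2DN^2)+\frac s{2D}\le2\ell+\frac s{2D}.
$$

Applying (10) along backbone paths gives

$$
\Omega\le48aD\ell+8as. \tag{14}
$$

Use Lemma 1 with $u=\bar b$ and $u_j=\bar b-aF_j/\|F_j\|$, taking $u_j=\bar b$ when $F_j=0$. These points lie in $Y$. The bracket in (6) equals

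$$
\tfrac12\|v_{j,t}-\bar b\|^2+\tfrac12\|v_{j,t+1}-\bar b\|^2+\langle\bar b-b_j,v_{j,t+1}-\bar b\rangle.
$$

Its sum over $t$ and $j$ is thus at least $-\sum_j\langle b_j,q_j-\bar q\rangle\ge-Na\Omega$. Since $m_{j,1}\le3$, inequality (6) gives

$$
\frac1N\sum_j\|F_j\|\le6a+\Omega-16as.
$$

The definitions imply $nb_j'=q_j-q_o-v_{j,n+1}-F_j$. Using (14), we conclude that

$$
\frac nN\sum_j\|b_j'\|\le8a+2\Omega-16as\le104aD\ell\le\frac{na}2.
$$

This is the required bound. ■

### B. Restarts with rescaled weights

Let $J$ be the least positive integer with $2^J\ge210J\ell$, and define

$$
\varepsilon=2^{-J},\qquad L=\frac D\varepsilon,\qquad Q=\frac{\lceil\ln(12N^2/\varepsilon)\rceil}{\varepsilon},\qquad \tau=2QL. \tag{15}
$$

The procedure of Lemma 4 fits into $L$ rounds. Also, $\varepsilon\le1/210$ and $\tau=O(D\ell^3\log^2(2\ell))=O(D\log^4N)$. Let $T'$ be $T$ rounded up to a multiple of $\tau$, and set

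$$
\eta=\frac R{7K\sqrt{DT'}},\qquad \mu=\frac1{12\eta},\qquad \alpha=\frac1{2D},\qquad r=4\eta KL.
$$

Divide time into epochs of $L$ rounds. As in the interleaving argument of [16], two independent copies of the algorithm take turns, so that one plays while the other averages. Index the playing epochs of one copy by $\nu=1,2,\dots$. The copy starts with a common point $z_1\in X$, weights $\mu/N$, and remainders $\xi_{j,0}=0$. It repeats three steps.

1. **Play.** Perform a learning run of $L$ rounds from $z_\nu$ with the current weights, on the set $Y_\nu=\{x\in X:\|x-z_\nu\|\le2\eta KL\}$. Let $G_{j,\nu}$ be the sum of the subgradients that agent $j$ observes. Let $\Delta_\nu$ be the total weight increase, and put $s_\nu=\Delta_\nu/(N\mu)$.

2. **Average.** During the next epoch, apply Lemma 4 with $a=2KL$ to the vectors $G_{j,\nu}+\xi_{j,\nu-1}$. Call the common output $c_\nu$ and the remainders $\xi_{j,\nu}$. In parallel, apply it with $a=2$ to the numbers $\frac1{2\mu}\sum_{e\ni j}(w_e^{\rm end}-w_e^{\rm start})$, whose average is $s_\nu$. Call the common output $\hat s_\nu$.

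3. **Update.** Set

$$
z_{\nu+1}=\mathcal P_X[z_\nu-\eta c_\nu],\qquad w_e^{\rm new}=\frac{w_e^{\rm end}+\varepsilon\mu/N}{Z_\nu},\qquad Z_\nu=1+\hat s_\nu+3\varepsilon. \tag{16}
$$

The additive term in the new weights is the fixed-share device of [17], and carrying the remainders forward is error feedback [18]. The two copies together broadcast $2p+1$ real numbers per agent and round.

**Theorem 2** *Let Assumptions 1 and 2 hold with $\tau$ given by (15). For all losses and all link failures consistent with these assumptions, the restarted algorithm gives every agent*

$$
\mathbf{Reg}_T^j\le15NKR\sqrt{D(T+\tau)}.
$$

**Proof:** Extend the problem beyond round $T$ with zero losses and working links. We bound the contribution of one copy to (1) over its $\kappa=T'/(2L)$ playing epochs. We first verify the hypotheses of Lemma 4, then bound the disagreement, and finally bound the regret of the points $z_\nu$.

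Put $A=\eta NK^2L^2$. The parameters satisfy

$$
r^2\Delta_\nu=\tfrac43As_\nu,\qquad \frac{NK^2L}{2\alpha\mu}=12\varepsilon A,\qquad NKDr=4\varepsilon A,\qquad \alpha L=\frac1{2\varepsilon}.
$$

*Invariants.* We show by induction that each playing epoch starts with

$$
W\le N\mu,\qquad w_e\ge\frac{\varepsilon\mu}{4N},\qquad \frac1N\sum_i\|\xi_{i,\nu-1}\|\le2KD. \tag{17}
$$

These bounds hold initially. Given (17), Lemma 3 shows that, for every $u\in Y_\nu$,

$$
\sum_{t\in\nu}\sum_i\langle g_{i,t},x_{i,t}-u\rangle\le\frac N{4\eta}\|z_\nu-u\|^2+12\varepsilon A-\frac43As_\nu, \tag{18}
$$

where $t\in\nu$ ranges over the rounds of the epoch. For $u=z_\nu$ the left side is at least $-2A$. Hence $s_\nu\le3/2+9\varepsilon\le2$.

The vector inputs in step 2 have average norm at most $KL+2KD\le2KL$, and the scalar inputs are nonnegative. Every epoch lies within one window, so both applications of Lemma 4 are valid. They give $\frac1N\sum_i\|\xi_{i,\nu}\|\le2KD$ and $|\hat s_\nu-s_\nu|\le2\varepsilon$. Thus

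$$
1+s_\nu+\varepsilon\le Z_\nu\le1+s_\nu+5\varepsilon\le4. \tag{19}
$$

The numerators of the new weights in (16) sum to at most $N\mu(1+s_\nu+\varepsilon)$, which completes the induction.

We record two consequences. No weight ever exceeds $3N\mu$. Also,

$$
c_\nu=\bar G_\nu+\bar\xi_{\nu-1}-\bar\xi_\nu \tag{20}
$$

has norm at most $KL+4KD\le2KL$, so $z_{\nu+1}\in Y_\nu$.

*Disagreement.* Fix a window, and let $I$ be the set of the $Q$ epochs in which the copy plays during that window. Write $\psi_{e,\nu}$ for the logarithmic growth of $w_e$ in epoch $\nu$. Between consecutive runs, $\ln w_e$ falls by at most $\ln Z_\nu$. The bounds on the weights, together with (19) and (15), give

$$
\sum_{\nu\in I}\psi_{e,\nu}\le\ln\frac{12N^2}\varepsilon+\sum_{\nu\in I}(s_\nu+5\varepsilon)\le6\varepsilon Q+\sum_{\nu\in I}s_\nu. \tag{21}
$$

The logarithm is therefore paid once per window, rather than once per run.

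If $e=\{i,k\}$ belongs to the backbone of the window, then (11) gives, for each $\nu\in I$,

$$
NKD\sum_{t\in\nu}\|x_{i,t}-x_{k,t}\|\le A\big(\sqrt{128\varepsilon\psi_{e,\nu}}+16\varepsilon\psi_{e,\nu}\big)\le A\big(32\varepsilon+\tfrac43\psi_{e,\nu}\big).
$$

The last step uses $\sqrt{128\varepsilon\psi}\le32\varepsilon+\psi$ and $16\varepsilon\le1/3$. Join every agent to $j$ by a backbone path of at most $D$ links, fixed for the whole window. Using (21) on each link and then summing over the windows, we obtain

$$
K\sum_{\nu=1}^\kappa\sum_{t\in\nu}\sum_i\|x_{j,t}-x_{i,t}\|\le40\varepsilon A\kappa+\frac43A\sum_{\nu=1}^\kappa s_\nu. \tag{22}
$$

*The points $z_\nu$.* Put $B=\sum_{\nu=1}^\kappa\|z_{\nu+1}-z_\nu\|^2+\|z_{\kappa+1}-x^*\|^2$. The projection in (16) gives

$$
\sum_{\nu=1}^\kappa\langle c_\nu,z_{\nu+1}-x^*\rangle\le\frac{R^2-B}{2\eta}.
$$

Since $\bar\xi_0=0$ and $\|\bar\xi_\nu\|\le2KD$, summation by parts and Young's inequality give

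$$
\begin{aligned}
\sum_{\nu=1}^\kappa\langle\bar\xi_\nu-\bar\xi_{\nu-1},z_{\nu+1}-x^*\rangle
&=\langle\bar\xi_\kappa,z_{\kappa+1}-x^*\rangle-\sum_{\nu=2}^\kappa\langle\bar\xi_{\nu-1},z_{\nu+1}-z_\nu\rangle\\
&\le\frac B{4\eta}+4\eta K^2D^2\kappa.
\end{aligned}
$$

Add these two bounds and use (20). Because $4\eta NK^2D^2=4\varepsilon^2A\le\varepsilon A$,

$$
N\sum_{\nu=1}^\kappa\langle\bar G_\nu,z_{\nu+1}-x^*\rangle\le\frac{NR^2}{2\eta}-\frac{NB}{4\eta}+\varepsilon A\kappa. \tag{23}
$$

To finish, sum (18) over $\nu$ with $u=z_{\nu+1}$, and add (22) and (23). The left sides add up to the contribution of the copy to (1). On the right, the terms in $s_\nu$ cancel and $-NB/(4\eta)$ absorbs the squared increments. The contribution is thus at most $NR^2/(2\eta)+53\varepsilon A\kappa$. Adding the two copies gives

$$
\mathbf{Reg}_T^j\le\frac{NR^2}\eta+53\eta NK^2DT'=\Big(7+\frac{53}7\Big)NKR\sqrt{DT'}.
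$$

The theorem follows because $T'\le T+\tau$. ■

### C. Optimality

The order of Theorem 2 cannot be improved on any graph. The argument is the standard one for delayed feedback, as used in [2] and [16], and we include it for completeness.

**Proposition 1** *Let $\mathcal G$ be any connected graph of diameter $D$ whose links never fail, and let $T\ge D$. Consider any algorithm, which may be randomized, know the graph, and send unlimited messages. There are losses satisfying Assumption 1 for which some agent has expected regret at least $NKR\sqrt{DT}/12$.*

**Proof:** Take two nodes at distance $D$ and put $d=\lceil D/2\rceil$. One of them, say $j$, has at least $N/2$ agents at distance $d$ or more. Let $\omega$ be the unit vector along a diameter of $X$.

Form $n=\lfloor T/d\rfloor\ge T/(2d)$ blocks of $d$ rounds. In block $b$, give all the distant agents the loss $\sigma_bK\langle\omega,x\rangle$, where the $\sigma_b$ are independent uniform signs. Let all other losses be zero.

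The plays of $j$ in block $b$ are independent of $\sigma_b$, so their expected total loss is zero. Compare with the better endpoint of the diameter and use Khintchine's inequality $\mathbb E|\sum_b\sigma_b|\ge\sqrt{n/2}$. This gives

$$
\mathbb E\,\mathbf{Reg}_T^j\ge\frac{NKRd}4\sqrt{\frac n2}\ge\frac{NKR\sqrt{DT}}{12}.
$$

Some fixed choice of signs attains this bound. ■

## VI. Conclusion

The links of a saddle point algorithm can learn the sizes of their own multiplier sets. A local growth rule gives regret within a factor $O(\log^{1/4}N)$ of optimal, apart from an additive term that does not grow with $T$. Periodic rescaling removes that factor. For $T\ge\tau$, the minimax regret of the worst-off agent is then $\Theta(NKR\sqrt{DT})$. This order is the same for a reliable known graph with unlimited messages as for deterministic anonymous agents that send $2p+1$ numbers per round while an adversary breaks links and moves the backbone.

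The results assume symmetric failures, real-valued messages, and knowledge of $N$ and of the bound $D$. The constant in the window length $\tau$ is large, and we do not know whether windows of length $O(D)$ suffice.

## References

[1] A. Koppel, F. Y. Jakubiec, and A. Ribeiro, "A saddle point algorithm for networked online convex optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[3] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907.

[4] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817.

[5] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186.

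[6] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] I. Jahja and H. Yu, "Sublinear algorithms in T-interval dynamic networks," in *Proc. SPAA*, 2020.

[8] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. STOC*, 2010.

[9] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, vol. 7, 1994.

[10] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[11] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[12] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. STOC*, 2017.

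[13] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *Proc. STOC*, 2011.

[14] A. Bernstein, M. Probst Gutenberg, and T. Saranurak, "Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing," in *Proc. FOCS*, 2020.

[15] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," in *Proc. ITCS*, 2022.

[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[17] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[18] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Proc. Interspeech*, 2014.
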